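# The Exact Logarithmic Exponent of the Newton Loss of Shallow DeepONets for $-\Delta u=u^2+g$

Claude

*Autonomous unpublished manuscript*

## Abstract

The Newton informed neural operator of Hao, Liu and Yang learns one Newton step of a nonlinear PDE, with the aim of finding several solutions with one network. We determine how small its Newton loss can be for $-\Delta u=u^2+g$ on the unit square, with Dirichlet conditions and Gaussian inputs of covariance $(-\Delta)^{-s}$, $s>2$. Consider an open set of inputs that meets the fold, where the first eigenvalue of the Jacobian vanishes. If the equation has several solutions, every connected open set containing them all is of this kind. On such a set, every DeepONet with one hidden branch layer of $m$ neurons has loss at least $c(\log m)^{-(s+1)}$, whatever its weights and continuous activations. For activations such as tanh and GELU, this rate is attained up to a power of $\log\log m$. On bounded sets, a second hidden layer gives an algebraic rate.

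## 1 Introduction

Neural operators are increasingly used in place of the linear solves inside nonlinear PDE solvers. Hao, Liu and Yang [1] train a DeepONet [2] on the residual of the Newton system and iterate it from different initial states to reach different solutions. Both of their scalar examples have the form

$$
\begin{cases}-\Delta u=u^2+g, & x\in\Omega=(0,1)^2,\\ u=0, & x\in\partial\Omega .\end{cases}\tag{1}
$$

Their approximation theorem [1, Theorem 1] concerns DeepONets with one hidden layer in the branch network. Its error bound contains $m^{-1/n}+\epsilon$, where $m$ is a width, $n$ is the dimension of the encoded input and $\epsilon$ is the encoding error. If $\epsilon$ decays like a power of $n$, this gives no better than a power of $\log m$. The theorem is also local, since it excludes inputs with a singular Jacobian. The ideal improvement would be an algebraic rate on a region containing all the solutions.

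We prove that this improvement is impossible for the Newton loss, and we find the true rate. Let the inputs be Gaussian with covariance $(-\Delta)^{-s}$, $s>2$, and restrict the loss to an open set that meets the fold. Then the least width $m(\varepsilon)$ that achieves loss $\varepsilon$ satisfies

$$
\log m(\varepsilon)=\varepsilon^{-1/(s+1)+o(1)} .
$$

The lower bound allows arbitrary weights and arbitrary continuous activations. The upper bound holds for smooth non-polynomial activations with polynomially bounded derivatives. The initial states in [1] have $s=3$, where the best loss is $(\log m)^{-4+o(1)}$. If the set is also bounded, two hidden layers of width polynomial in $1/\varepsilon$ suffice. Thus one fixed PDE operator separates one hidden layer from two.

Section 2 reviews earlier work. Section 3 states the results, and Section 4 applies them to the examples of [1]. The proofs are in the appendix.

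## 2 Background and Related Works

### 2.1 Nonlinear PDEs with multiple solutions

Equation (1) is of the type studied by Ambrosetti and Prodi [3]. When it is solvable, it has a minimal solution, and any other solution lies on the opposite side of a hypersurface of singular Jacobians. The Newton step generically has a pole there. Our results come from the curvature of this hypersurface, which is nonzero in infinitely many directions.

### 2.2 Related works

**Operator learning bounds.** Upper bounds for DeepONets are developed in [4], and algebraic rates are known for classes of holomorphic operators; see the survey [5]. Lanthaler and Stuart [6] show that some $C^r$ operators require exponentially large networks of any depth. Their operators are constructed for that purpose. Schaeffer [7] proves lower bounds for families of semilinear equations, assuming that the parameters depend continuously on the equation. Here the equation is fixed, and the choice of parameters is unrestricted. We know of no earlier lower bound on the width in terms of the Newton loss.

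**Depth separation.** Eldan and Shamir [8] and Daniely [9] separate one hidden layer from two, using designed targets in growing dimension. Bortolotto, Ganacim and Oliveira [10] treat radial targets under the Gaussian measure, with bounded weights. The closest method is that of Zhu and Ren [11], who handle arbitrary ridge profiles on a cube by a matrix rank test. They also report that the weight restriction of [10] has been removed for radial targets.

Our proof also uses a rank bound, but these results do not apply to the Newton loss. The target is neither radial nor square integrable, and the loss degenerates on the fold, where the network may be very large. Moreover, a sharp exponent leaves no room to lose a power of the dimension.

## 3 Width of Newton Informed Neural Operators

### 3.1 Newton's method and the Newton loss

Let $\mathcal L=-\Delta$ with Dirichlet conditions. Its eigenvalues are $\kappa_j\asymp j$, and its eigenfunctions $e_j$ have the form $2\sin(\pi k_1x_1)\sin(\pi k_2x_2)$. Write $\|v\|_{H^t}=\|\mathcal L^{t/2}v\|_{L^2}$ and $\mathcal Y=H^2\cap H_0^1$. Let $\mathcal X$ be the space of continuous functions on $\overline\Omega$ that vanish on $\partial\Omega$, with the supremum norm.

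The Newton iterate $v=u+\delta u$ for (1) solves

$$
J(u)v=r(u),\qquad J(u)=\mathcal L-2u,\qquad r(u)=g-u^2 .
$$

For a learned iteration $\mathcal N$, an input law $\mu$ and a Borel set $U\subset\mathcal X$, the population Newton loss is

$$
\mathcal E_U(\mathcal N)=\int_U\|J(u)\mathcal N(u)-r(u)\|_{L^2}^2\,d\mu(u).\tag{2}
$$

The integrand is the squared residual of the Newton system for the update $\mathcal N(u)-u$.

Let $\lambda(u)$ be the lowest eigenvalue of $J(u)$, and let $\phi(u)>0$ be its normalized eigenfunction. The **fold** is $\Sigma=\{u\in\mathcal X:\lambda(u)=0\}$. It is nonempty, because $\lambda(0)>0$ and $\lambda(te_1)\to-\infty$ as $t\to\infty$.

### 3.2 Neural operator structures

Define

$$
\Xi_m=\Big\{u\mapsto\sum_{i=1}^m\sigma_i(\ell_i(u))\,t_i:\ \sigma_i\in C(\mathbb R),\ \ell_i\in\mathcal X^*,\ t_i\in\mathcal Y\Big\}.
$$

The class $\Xi_m^\sigma$ consists of the networks with $\sigma_i=\sigma(\cdot+b_i)$. The class with two hidden layers, $\Xi_m^{\sigma,2}$, consists of the maps

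$$
u\mapsto\sum_{i=1}^m\sigma\Big(\sum_{j=1}^m w_{ij}\,\sigma(\ell_j(u)+b_j)+b_i'\Big)t_i .
$$

We count only branch neurons, and we require the trunk functions $t_i$ to satisfy the boundary condition. With such a trunk, a network of [1, Theorem 1] with $p$ branches of width $m$ belongs to $\Xi_{pm}$.

**Assumption 1.**

**(i)** $g\in L^2(\Omega)$.

**(ii)** $\mu$ is the law of $u=\sum_j a_j\xi_je_j$, where $a_j=\kappa_j^{-s/2}$, $s>2$, and the $\xi_j$ are independent standard Gaussians.

**(iii)** $\sigma$ is smooth and not a polynomial, and each of its derivatives grows at most polynomially.

**Remark 1.** Under (ii), $\sum_ja_j<\infty$ and $\mathbb E\|u\|_{H^1}^2<\infty$. The measure $\mu$ has full support in $\mathcal X$, and $\|u\|_\infty$ has Gaussian tails. Condition (iii) covers tanh, the sigmoid and GELU. It is used only for upper bounds.

### 3.3 Rates for the Newton loss

#### 3.3.1 One hidden layer

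**Theorem 1.** Suppose Assumption 1(i)–(ii) holds, and let $U\subset\mathcal X$ be an open set that meets $\Sigma$. There is $c=c(g,s,U)>0$ such that

$$
\mathcal E_U(\mathcal N)\ge c\,(\log m)^{-(s+1)}
$$

for all $m\ge2$ and all $\mathcal N\in\Xi_m\cup(\mathrm{Id}+\Xi_m)$. This remains true if the residual in (2) is measured in $H^{-2}$.

The network may therefore output either the next iterate or the update. Weakening the residual norm to $H^{-2}$ does not help.

**Theorem 2.** Under Assumption 1, there is $C=C(g,s)$ such that for every $m\ge16$ some $\mathcal N\in\Xi_m^\sigma$ satisfies

$$
\mathcal E_{\mathcal X}(\mathcal N)\le C\,(\log m)^{-(s+1)}(\log\log m)^{s+6}.
$$

**Corollary 1.** Suppose Assumption 1 holds and (1) has at least two solutions in $\mathcal Y$. Every connected open set $U\subset\mathcal X$ that contains all the solutions meets $\Sigma$. Consequently,

$$
\inf_{\mathcal N\in\Xi_m^\sigma}\mathcal E_U(\mathcal N)=(\log m)^{-(s+1)+o(1)}\qquad(m\to\infty).
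$$

**Remark 2.** The exponent can be understood as follows. In the coordinates $\xi_j$, the fold has about $n$ principal curvatures of size at least $n^{-(s+1)}$. A network with $e^n$ neurons can follow only about $n$ curved directions. It therefore misses the pole in a layer of that thickness, and the probability of this layer is the loss.

The singular inputs form a $\mu$-null set by Lemma 2 below. Theorem 1 thus still holds after they are deleted, so invertibility of the Jacobian at every input does not by itself give an algebraic rate.

#### 3.3.2 Two hidden layers

**Theorem 3.** Suppose Assumption 1 holds and $U\subset\mathcal X$ is a bounded Borel set. There are $c,C>0$, depending on $g,s,U$, such that for every $m\ge1$ some $\mathcal N\in\Xi_m^{\sigma,2}$ satisfies $\mathcal E_U(\mathcal N)\le Cm^{-c}$.

## 4 Examples

### 4.1 Case 1: the convex problem

The first example of [1] is $-\Delta u+u^2=\sin5\pi(x_1+x_2)$, with initial states drawn from $\mu$ with $s=3$. Replacing $u$ by $-u$ gives (1) and preserves $\mu$. Theorems 1 and 2 with $U=\mathcal X$ show that the best shallow loss lies between $c(\log m)^{-4}$ and $C(\log m)^{-4}(\log\log m)^9$.

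### 4.2 Case 2: the problem with multiple solutions

The second example has $g=-S\sin(\pi x_1)\sin(\pi x_2)$. Breuer, McKenna and Plum [12] proved that there are at least four solutions for $S=800$. Let $U$ be an open ball containing the minimal solution and any other one. This ball meets $\Sigma$ (see Appendix A.5). For $s=3$, loss $\varepsilon$ on $U$ requires $\exp(c\varepsilon^{-1/4})$ neurons in one hidden layer, while $\varepsilon^{-C}$ neurons in two hidden layers suffice as $\varepsilon\to0$.

## 5 Conclusion

For equation (1) with the Gaussian inputs above, the shallow architecture of [1] has a logarithmic Newton loss on every open set that meets the fold. The exponent is exactly $s+1$. On bounded sets, one more hidden layer restores an algebraic rate.

These results are asymptotic. The constant in Theorem 1 can be very small, and a power of $\log\log m$ separates it from Theorem 2. The upper bounds use unrestricted weights and do not address training. We also do not claim that a learned iteration needs a small Newton loss in order to converge.

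## Appendix A: Proofs

### A.1 Preliminaries

Constants $c,C>0$ may change from line to line. They never depend on $m,n,\delta$ or the network. An unmarked norm is the $L^2$ norm or the associated operator norm. Put $M(u)=1+\|u\|_\infty$ and $d(u)=\operatorname{dist}(0,\operatorname{spec}J(u))$.

The two-dimensional Sobolev embeddings and duality give

$$
\|\varphi w\|_{H^t}\le C\|\varphi\|_{H^2}\|w\|_{H^t},\qquad\varphi\in\mathcal Y,\quad t=\pm1,\pm2.\tag{3}
$$

The eigenvalue $\lambda(u)$ is simple, so $\lambda:\mathcal X\to\mathbb R$ and $\phi:\mathcal X\to\mathcal Y$ are real analytic [13]. Let $\mathcal R$ equal $(J-\lambda)^{-1}$ on $\phi^\perp$ and zero on $\phi$. Locally uniformly in $u$, it is bounded from $H^{t-2}$ to $H^t$ for $t=0,1,2$. The Rayleigh–Schrödinger formulas for the derivatives in a direction $b$ are

$$
\lambda'=-2\langle b,\phi^2\rangle,\qquad
\lambda''=-8\langle b\phi,\mathcal R(b\phi)\rangle,\qquad
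\lambda'''=-24\langle\mathcal R(b\phi),(2b+\lambda')\mathcal R(b\phi)\rangle.\tag{4}
$$

The first lemma is standard [14, 16].

**Lemma 1.** Under Assumption 1(iii), a polynomial of degree at most $K$ in $k$ linear forms, with scalar or vector coefficients, is a limit of shallow networks with $(K+1)^{k+1}$ neurons. For a single power of a linear form, $K+1$ neurons suffice. The convergence is uniform on bounded sets and is dominated by a polynomial.

*Proof.* The scalar polynomials have a basis of at most $(K+1)^k$ powers of linear forms. Choose $b$ with $\sigma^{(j)}(b)\ne0$. As $h\to0$,

$$
\frac1{h^j\sigma^{(j)}(b)}\sum_{i=0}^j(-1)^{j-i}\binom ji\sigma(b+ihy)\to y^j
$$

in the stated sense. ∎

The second lemma uses Wegner's averaging argument [15].

**Lemma 2.** For $0<\delta\le1$,

$$
\int M(u)^4\Big(\frac{\delta^2}{d(u)^2+\delta^2}\Big)^2d\mu(u)\le C\delta .
$$

*Proof.* At most $CM$ eigenvalues of $J(u)$ are at most $1$. A normalized eigenfunction $\varphi$ for such an eigenvalue has $\|\varphi\|_{H^1}^2\le2M$. Since $e_1^{-1/3}\in L^2$, Hölder's inequality gives

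$$
1\le\Big(\int e_1\varphi^2\Big)\Big(\int e_1^{-1/3}\varphi^2\Big)^3\le CM^3\int e_1\varphi^2 .
$$

The ordered eigenvalues are decreasing and piecewise analytic in $\xi_1$. While they lie in $[-1,1]$, their derivatives $-2a_1\int e_1\varphi^2$ are therefore at most $-cM^{-3}$.

On a unit interval of $\xi_1$, the quantity $M$ varies by a bounded factor. Changing variables to each eigenvalue bounds the integral over that interval by $CM^8\delta$. Sum over the intervals with their Gaussian weights, and average over the other coordinates. ∎

### A.2 Sums of ridge functions

An *$m$-ridge sum* is a function $h(z)=\sum_{i=1}^mh_i(w_i\cdot z)$ with continuous $h_i$. Write $B_R$ for the centered ball of radius $R$, and $\gamma$ for the standard Gaussian density.

We first show that such a sum cannot concentrate where the loss degenerates. The starting point is the classical fact that a product of difference operators annihilates it [16].

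**Lemma 3.** Let $r_0=1/(40m^4)$. Every $m$-ridge sum on $\mathbb R^2$ satisfies

$$
\|h\|_{L^2(B_{r_0})}\le8\|h\|_{L^2(B_{1/2}\setminus B_{r_0})}.
$$

*Proof.* Choose unit vectors $v_i\perp w_i$. Some line makes an angle of at least $\pi/(2m)$ with all of them. After changing signs, its unit normal $e$ satisfies $v_i\cdot e\ge1/m$ for every $i$.

Let the $y_i$ be independent exponential variables of rate $4m^2$, conditioned on $y_i\le1/(4m)$. Put

$$
A_if(z)=\mathbb Ef(z+y_iv_i),\qquad\mathcal K=I-\prod_i(I-A_i).
$$

The factors commute, and $I-A_i$ kills the $i$-th term of $h$. Hence $h=\mathcal Kh$.

Without the conditioning, the Fourier multiplier of $I-A_i$ would be $-\mathrm i\tau/(4m^2-\mathrm i\tau)$, with $\tau$ real. This has modulus at most one. Conditioning changes it by at most $2e^{-m}$, so

$$
\|\mathcal K\|\le1+(1+2e^{-m})^m\le4 .
$$

The operator $\mathcal K$ averages translates against a signed measure supported in $\overline B_{1/4}$. This measure is a signed sum of the laws of $\sum_{i\in S}y_iv_i$ over nonempty sets $S$. Such a vector has length at most $2r_0$ only if $y_i\le2mr_0$ for all $i\in S$. The density of $y_i$ is at most $8m^2$, so each of these events has probability at most $0.4/m$. The total variation of the measure on $\overline B_{2r_0}$ is thus at most $(1+0.4/m)^m-1<1/2$.

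Splitting $h$ in the identity $h=\mathcal Kh$ now gives

$$
\|h\|_{L^2(B_{r_0})}\le\tfrac12\|h\|_{L^2(B_{r_0})}+4\|h\|_{L^2(B_{1/2}\setminus B_{r_0})}.\qquad∎
$$

**Lemma 4.** Let $n\ge3$ and $0<c_0\le1$. Suppose $\nabla^2\Lambda\le-c_0I$ and $|\nabla\Lambda|\le m$ on $B_{R+2}\subset\mathbb R^n$. Every $m$-ridge sum satisfies

$$
\|h\|_{L^2(B_R)}\le C(c_0)\,m^{22}\|\Lambda h\|_{L^2(B_{R+2})}.
$$

*Proof.* Put $\omega=c_0r_0^2/8$ and $r_1=\omega/m$. Fix all but three coordinates. For $p$ in the resulting slice of $B_{R+1}$, we claim that the three-dimensional balls satisfy

$$
\int_{B(p,r_1)}h^2\le64\,\omega^{-2}\int_{B(p,1)}\Lambda^2h^2.\tag{5}
$$

This is clear if $|\Lambda|\ge\omega$ on $B(p,r_1)$. Otherwise, choose $p'\in B(p,r_1)$ with $|\Lambda(p')|<\omega$. Let $\nu$ be a unit vector whose span contains the gradient of $\Lambda$ at $p'$ within the slice. For $v\perp\nu$, $r_0\le|v|\le1/2$ and $|y|\le2r_1$,

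$$
\Lambda(p'+v+y\nu)\le\omega-c_0r_0^2/2+2r_1m=-\omega .
$$

Apply Lemma 3 in each plane of constant $y$ and integrate in $y$. This proves (5), since the cylinder $|v|\le r_0$, $|y|\le2r_1$ contains $B(p,r_1)$.

Finally, integrate (5) over $p$ and the fixed coordinates. The resulting constant for the squared norms is $64\omega^{-2}r_1^{-3}\le Cm^{43}$. ∎

The next result is the main estimate.

**Proposition 1.** Fix $0<c_0\le1$. There are a constant $C$ and a real function $\theta\in H^1(\mathbb R)\cap W^{1,\infty}(\mathbb R)$ with

$$
\theta=0\ \text{ on }[-1,1],\qquad\int\frac{\theta(y)}y\,dy>0,
$$

such that the following holds. For each $n\ge4$ there is a function $0\le\varrho\le\gamma$ on $\mathbb R^n$, supported in $\overline B_{4\sqrt n}$, with $\int\varrho\ge1/4$ and with this property.

Let $m=\lfloor e^n\rfloor$, let $\Lambda$ be smooth, and let $q$ be its second-order Taylor polynomial at $0$. Suppose $\nabla^2\Lambda\le-c_0I$ and $|\nabla\Lambda|,|\nabla q|\le m$ on $B_{5\sqrt n}$. Then every $m$-ridge sum satisfies

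$$
\Big|\int h\,\theta(q)\,\varrho\Big|\le Ce^{-n}\Big(\int_{B_{5\sqrt n}}\Lambda^2h^2\gamma\Big)^{1/2}.\tag{6}
$$

*Proof.* **Step 1: the function $\theta$.** Put $\tau_0=2\pi e^{94}/c_0$. Let $V_1=L^2[-2,2]$, and let $V_2$ be the real $L^2$ functions with spectrum in $[-\tau_0,\tau_0]$. These spaces intersect trivially, and the product of their projections is compact. Hence $V_1+V_2$ is closed, as in [17].

The function $y^{-1}1_{|y|>2}$ is not in $V_1+V_2$, since no entire function equals $1/y$ on a half-line. Let $\theta_0\neq0$ be its component orthogonal to $V_1+V_2$. Then $\theta_0$ vanishes on $[-2,2]$, its Fourier transform vanishes on $[-\tau_0,\tau_0]$, and $\int\theta_0(y)y^{-1}dy=\|\theta_0\|^2>0$.

Convolving with a sufficiently narrow smooth bump gives $\theta$ with the stated properties and with

$$
\theta(y)=\int_{|\tau|\ge\tau_0}e^{\mathrm i\tau y}\vartheta(\tau)\,d\tau,\qquad\vartheta\in L^1.\tag{7}
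$$

**Step 2: the function $\varrho$.** Set

$$
\beta(x)=\pi^{-n/2}e^{-|x|^2}\min\{1,(2\sqrt n-|x|)_+\},\qquad\varrho=\beta*\beta .
$$

Markov's inequality gives $\int\beta\ge1/2$, so $\varrho$ has the stated mass, support and bound. We also have $\|\varrho\|\le1$, $\|\nabla\varrho\|\le5\sqrt n$ and $\beta^2*\beta^2\le1$.

Put $R=4\sqrt n$, and let $Z$ denote the square root on the right of (6). Since $\gamma\ge e^{-14n}$ on $B_{5\sqrt n}$, Lemma 4 gives

$$
\|h\|_{L^2(B_R)}\le Ce^{29n}Z.\tag{8}
$$

**Step 3: reduction to polynomials.** Let $\Pi$ be the orthogonal projection in $L^2(B_R)$ onto polynomials of degree at most $K=\lceil e^{32n}\rceil$. Averaging over the hyperplane sections orthogonal to $w_i$ is an orthogonal projection that preserves these polynomials. It therefore commutes with $\Pi$. Hence $P=\Pi h$ is a sum of $m$ ridge polynomials of degree at most $K$.

On the unit ball, the orthogonal polynomials of degree $k$ are eigenfunctions of $-\nabla\cdot(I-zz^{T})\nabla$ with eigenvalue $k(k+n)$ [18]. Bessel's inequality for the associated form, followed by scaling, gives

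$$
\|(I-\Pi)\Psi\|\le\frac RK\|\nabla\Psi\|,\qquad\Psi\in H^1(B_R).
$$

Take $\Psi=\theta(q)\varrho$, for which $\|\nabla\Psi\|\le Ce^n$. By (8),

$$
|\langle h-P,\Psi\rangle|=|\langle h,(I-\Pi)\Psi\rangle|\le Ce^{-n}Z .
$$

**Step 4: the rank bound.** The kernel $k(x,y)=P(x+y)\beta(x)\beta(y)$ has rank at most $m(K+1)$. Its Hilbert–Schmidt norm is at most $\|P\|_{L^2(B_R)}\le\|h\|_{L^2(B_R)}$. Its trace norm is therefore at most $Ce^{16.5n}\|h\|_{L^2(B_R)}$.

Let $H=\nabla^2q$. Up to unimodular factors in $x$ and in $y$, the kernel $e^{\mathrm i\tau q(x+y)}$ equals $e^{\mathrm i\tau x\cdot Hy}$. By Plancherel's theorem, for $|\tau|\ge\tau_0$ its operator norm is

$$
(2\pi)^{n/2}|\det\tau H|^{-1/2}\le e^{-47n}.
$$

Duality between the trace and operator norms, together with (8), gives

$$
\Big|\int Pe^{\mathrm i\tau q}\varrho\Big|=\Big|\iint k(x,y)e^{\mathrm i\tau q(x+y)}\,dx\,dy\Big|\le Ce^{(16.5+29-47)n}Z .
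$$

Integrate against $\vartheta$ using (7), and add the error from Step 3. ∎

### A.3 Proof of Theorem 1

**Step 1: the pole is not removable.** We find $u_*\in U\cap\Sigma$ with $\langle r(u_*),\phi(u_*)\rangle\ne0$. Take $u_0\in U\cap\Sigma$, and suppose this quantity vanishes at $u_0$.

For small $\epsilon>0$, let $b_k=2\epsilon\sin(\pi kx_1)\sin(\pi kx_2)$. Then $b_k\to0$ and $b_k^2\to\epsilon^2$ weakly-$*$ in $L^\infty$. Since $\mathcal L^{-1/2}$ is compact, $\|\mathcal L^{-1/2}b_k\mathcal L^{-1/2}\|\to0$. Adding $b_k$ therefore changes the first eigenpair by $o(1)$ in $\mathbb R\times L^2$.

The function $t\mapsto\lambda(u_0+te_1)$ is strictly decreasing. So there are $t_k\to0$ with $u_k=u_0+b_k+t_ke_1\in U\cap\Sigma$ for large $k$. Then

$$
\langle r(u_k),\phi(u_k)\rangle\to-\epsilon^2\int\phi(u_0)\ne0,
$$

and we take $u_*=u_k$ with $k$ large.

**Step 2: reduction to a scalar output.** Choose $e=\pm\phi(u_*)$ with $\langle r(u_*),e\rangle>0$. Near $u_*$, define

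$$
\psi(u)=\langle e,\phi\rangle\phi+\lambda\,(J+\phi\otimes\phi)^{-1}\big(e-\langle e,\phi\rangle\phi\big).
$$

This map is analytic into $\mathcal Y$, with $J\psi=\lambda e$ and $\psi(u_*)=e$. Set $h(u)=\langle\mathcal N(u),e\rangle$ and $\alpha(u)=\langle r(u),\psi(u)\rangle$. Then

$$
\lambda h=\alpha+\zeta,\qquad|\zeta|\le C\|J\mathcal N-r\|_{H^{-2}}.\tag{9}
$$

Fix a ball $U_0\subset U$ of radius $3\rho$ about $u_*$, small enough that the following hold on it:

- Estimate (9) and the bounds on $\mathcal R$ are uniform.
- $\|\phi\|_{H^2}\le C$, and $\phi\ge c$ on $[1/3,2/3]^2$.
- $\alpha$ and $-\partial_{e_1}\lambda$ are Lipschitz and lie between two positive constants.

Put $\mathcal Z=\int_{U_0}\zeta^2d\mu$. It suffices to bound $\mathcal Z$ from below, so we may assume $\mathcal Z\le1$.

**Step 3: Gaussian slices.** Let $n$ be a large perfect square with $m+1\le e^n$. Let $I_n$ index the $n$ frequencies $(3k_1,3k_2)$ with $\sqrt n<k_1,k_2\le2\sqrt n$. For $z\in\mathbb R^{I_n}$, put $b=b(z)=\sum_{j\in I_n}a_jz_je_j$. Then

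$$
\|b\|_{H^t}\asymp n^{(t-s)/2}|z|,\qquad\|b\|_\infty\le Cn^{(1-s)/2}|z|.\tag{10}
$$

The function $b$ is odd about the lines $x_i=1/3$ and $x_i=2/3$. The central square therefore carries one ninth of $\|b\|^2$.

Under $\mu$, write $u=w+te_1+b(z)$, where $t=\langle u-u_*,e_1\rangle$ and $z=(\xi_j)_{j\in I_n}$. The variables $w,t,z$ are independent, and $t$ has a Gaussian density $p(t)$ that does not depend on $n$.

Fix a small $\rho'\le\rho/2$ and restrict to

$$
\|w-u_*\|_\infty<\rho',\qquad|t|\le\rho,\qquad|z|\le5\sqrt n.\tag{11}
$$

The first event has probability at least $c$ for large $n$, because $\mu$ has full support and $b(z)\to0$ in probability. By (10), all points satisfying (11) lie in $U_0$ for large $n$. If $\rho'$ is small enough, then $\lambda\ge c$ at $t=-\rho$ and $\lambda\le-c$ at $t=\rho$.

**Step 4: curvature.** At any point of $U_0$, (3) and (4) give

$$
|\lambda'|\le C\|b\|_{H^{-2}},\qquad|\lambda''|\le C\|b\|_{H^{-1}}^2,\qquad|\lambda'''|\le C\|b\|_\infty\|b\|_{H^{-2}}^2 .
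$$

For a lower bound on $-\lambda''$, let $b^\perp=b-\langle b,\phi\rangle\phi$. For large $n$,

$$
\langle b\phi,b^\perp\rangle=\int b^2\phi-\langle b,\phi\rangle\langle b,\phi^2\rangle\ge c\|b\|^2-C\|b\|_{H^{-2}}^2\ge\tfrac c2\|b\|^2 .
$$

Also $\langle(J-\lambda)b,b\rangle\le Cn\|b\|^2$. The Cauchy–Schwarz inequality on $\phi^\perp$ yields

$$
\langle b\phi,\mathcal R(b\phi)\rangle\ge\frac{\langle b\phi,b^\perp\rangle^2}{\langle(J-\lambda)b,b\rangle}\ge c\,n^{-(s+1)}|z|^2 .
$$

Put $A=n^{s+1}$ and $\Lambda(z)=A\lambda(w+te_1+b(z))$. Let $q$ be the second-order Taylor polynomial of $\Lambda$ at $z=0$. Combining these bounds with (10), we have, uniformly on (11),

$$
\nabla^2\Lambda\le-c_0I,\qquad|\nabla\Lambda|+|\nabla q|\le Cn^{s/2},\qquad|\Lambda-q|\le\epsilon_n:=Cn^{1-s/2}.
$$

Here $c_0\in(0,1]$ is independent of $n$, and $\epsilon_n\to0$ because $s>2$. On each slice, $h$ is an $(m+1)$-ridge sum in $z$. Proposition 1 therefore applies for large $n$.

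**Step 5: testing the residual.** Let $\mathbb E'$ denote integration over (11), with the density $\gamma(z)$ replaced by $\varrho(z)$. This measure is dominated by $\mu|_{U_0}$ and has mass at least $c$.

Set $f=\theta(q)/\Lambda$, with $f=0$ where $\Lambda=0$. Once $\epsilon_n\le1/2$, the numerator vanishes for $|\Lambda|\le1/2$. Apply (6) on each slice and use (9):

$$
|\mathbb E'[f(\alpha+\zeta)]|=A^{-1}|\mathbb E'[\theta(q)h]|\le Ce^{-n}\|\alpha+\zeta\|_{L^2(U_0,\mu)}\le Ce^{-n}.\tag{12}
$$

Now fix $w,z$ and change variables from $t$ to $y=\Lambda$. The range $I$ of $y$ contains $[-cA,cA]$ and is contained in $[-CA,CA]$. We get

$$
\int f\alpha\,p\,dt=\frac1A\int_I\frac{\theta(q)}y\,G(y)\,dy,\qquad G=\frac{\alpha p}{|\partial_t\lambda|}.
$$

Here $c\le G\le C$ and $|G(y)-G(0)|\le C|y|/A$. Moreover,

$$
|\theta(q)-\theta(y)|\le\int_{y-\epsilon_n}^{y+\epsilon_n}|\theta'| .
$$

The right side vanishes for $|y|\le1/2$ and has $L^2$ norm at most $2\epsilon_n\|\theta'\|$. By Cauchy–Schwarz,

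$$
\int_I\frac{\theta(q)}y\,G(y)\,dy=G(0)\int\frac{\theta(y)}y\,dy+O(\epsilon_n+A^{-1/2})\ge c
$$

for large $n$. Thus $\mathbb E'[f\alpha]\ge c/A$. The same substitution gives $\mathbb E'[f^2]\le C/A$.

Together with (12), these estimates give

$$
c/A\le Ce^{-n}+C(\mathcal Z/A)^{1/2}.
$$

Hence $\mathcal Z\ge c\,n^{-(s+1)}$ for all large $n$. The least admissible square $n$ is at most $C\log m$, and (9) completes the proof. ∎

### A.4 Proof of Theorem 2

Let $n$ be large, and put $L=\log n$ and $\delta=n^{-(s+1)}L^5$. We construct a network with at most $e^{CnL}$ neurons and loss at most $C\delta$. Taking $n\asymp\log m/\log\log m$ then proves the theorem for large $m$. The zero network handles the remaining $m$.

**Step 1: regularization.** Define $v(u)=\operatorname{Re}\,(J(u)+\mathrm i\delta)^{-1}r(u)$. Then

$$
Jv-r=-\delta^2(J^2+\delta^2)^{-1}r,
$$

so $\mathcal E_{\mathcal X}(v)\le C\delta$ by Lemma 2. The resolvent has norm at most $1/\delta$ on $L^2$, and at most $CM(u)/\delta$ from $L^2$ to $\mathcal Y$. Differentiating gives

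$$
\|D^lv(u)\|_{\mathcal X^l\to\mathcal Y}\le C\delta^{-l-1}M(u)^3,\qquad l=0,1,2.\tag{13}
$$

**Step 2: freezing the low modes.** Fix a large integer $D$ and put $N=n^D$. Divide $Q=[-D\sqrt L,D\sqrt L]^n$ into at most $e^{CnL}$ cubes of side at most $n^{-D}$. When $(\xi_1,\dots,\xi_n)$ lies in the cube with center $\bar\xi$, set

$$
\bar u=\sum_{j\le n}a_j\bar\xi_je_j,\qquad b=\sum_{n<j\le N}a_j\xi_je_j,\qquad\tilde u=\bar u+b .
$$

The probability of missing $Q$ is at most $2n^{1-D^2/2}$, and $\sum_{j>N}a_j\le CN^{1-s/2}$. By (13), for $D$ large enough,

$$
\mathbb E\|v(u)-1_Qv(\tilde u)\|_{H^2}^2\le\delta^8.\tag{14}
$$

Also $M(\bar u)\le C\sqrt L$.

The norm $\|b\|_{H^{-1}}$ has mean $O(n^{-s/2})$ and Lipschitz constant $O(n^{-(s+1)/2})$ as a function of $\xi$. For $\|b\|_\infty$, the corresponding bounds are $O(n^{1-s/2})$ and $O(n^{(1-s)/2})$. Gaussian concentration shows that the event

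$$
\mathcal B=\{\|b\|_{H^{-1}}\le Cn^{-s/2},\ \|b\|_\infty\le1/8\}
$$

has probability at least $1-2e^{-n}$.

**Step 3: a short resolvent expansion.** Fix a cube and put $H=J(\bar u)$. Let $P$ be the spectral projection of $H$ on $[-1,1]$, whose rank is at most $C\sqrt L$. Let $B$ be multiplication by $-2b$. Define

$$
B'=B-PBP,\qquad\eta=C_1L^{3/2}n^{-s},\qquad G_0=(H+PBP+\mathrm i\eta)^{-1},
$$

and $S=\eta^{-1/2}P+|H|^{-1/2}P^\perp$. Since $G_0$ commutes with $P$, we have $G_0=SYS$ with $\|Y\|\le1$.

The identity $\mathcal L=H+2\bar u$ gives

$$
\|\mathcal LP\|\le2M(\bar u),\qquad\|\mathcal L^{1/2}|H|^{-1/2}P^\perp\|^2\le2M(\bar u).
$$

Since $PB'P=0$, these bounds and (3) imply

$$
\|SB'S\|\le C\eta^{-1/2}L^{3/4}\|b\|_{H^{-1}}+2\|b\|_\infty .
$$

For $C_1$ large, the right side is at most $1/2$ on $\mathcal B$. On this event,

$$
G:=(J(\tilde u)+\mathrm i\eta)^{-1}=\sum_{j\ge0}(-G_0B')^jG_0,
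$$

and the $j$-th term has norm at most $2^{-j}/\eta$. Since $\|G\|\le1/\eta$ and $\delta<\eta$, we also have

$$
T:=(J(\tilde u)+\mathrm i\delta)^{-1}=\sum_{p\ge0}(\mathrm i(\eta-\delta))^pG^{p+1}.
$$

Truncate the first series after $j_0=\lceil C_2L\rceil$ terms. Insert it into the second series, truncated after $p_0=\lceil C_2L\eta/\delta\rceil$ terms, and call the result $\tilde T$. For $C_2$ large, on $\mathcal B$,

$$
\|T-\tilde T\|\le4\eta^{-1}p_0^22^{-j_0}+\delta^{-1}e^{-C_2L}\le\delta^5 .
$$

The degree of $\tilde T$ in $B'$ is at most $k:=j_0p_0\le Cn/L^{3/2}$.

For every $b$, we have $\|\tilde T\|\le(n^C(1+\|b\|_\infty))^{k}$. Each fixed moment of $\|\tilde T\|$ is therefore at most $e^{CkL}=e^{o(n)}$. By Cauchy–Schwarz, the complement of $\mathcal B$ contributes at most $e^{-n/3}$ to the mean square error below.

Set $W=0$ outside $Q$. On each cube, set

$$
W=\operatorname{Re}\,\mathcal L^{-1}\big[r(\tilde u)+(2\tilde u-\mathrm i\delta)\tilde T\,r(\tilde u)\big].
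$$

With $T$ in place of $\tilde T$, this expression equals $v(\tilde u)$. Using (14), we obtain

$$
\mathbb E\|W-v\|_{H^2}^2\le C\delta^8.\tag{15}
$$

**Step 4: counting linear forms.** The operator $B'$ is linear in $\xi_{n+1},\dots,\xi_N$. The operator $G_0$ depends only on the $O(L)$ entries of $PBP$, which are linear forms in these variables.

Expanding, $W$ is a sum of at most $e^{CnL}(N+1)^{k+3}\le e^{C'nL}$ terms. Each term is the product of the indicator of a cube, a monomial of degree at most $k+3$, and a bounded $\mathcal Y$-valued function of $PBP$. Each therefore depends on at most $n+k+3+CL\le2n$ linear forms.

**Step 5: Hermite projection.** For $F\in L^2(\mu;\mathcal Y)$, let $F_l$ be its component of Hermite degree $l$, and let $|F_l|$ be the norm of that component. The Hermite recurrence gives

$$
\mathbb E\|\xi_jF\|_{H^2}^2\le4\sum_l(l+1)|F_l|^2 .
$$

Since $J=\mathcal L-2\sum_ja_j\xi_je_j$ and $\sum_ja_j<\infty$, it follows that

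$$
\mathbb E\|JF\|^2\le C\sum_l(l+1)|F_l|^2 .
$$

By (13),

$$
\sum_ll(l-1)|v_l|^2=\sum_{i,j}\mathbb E\|\partial_{\xi_i}\partial_{\xi_j}v\|_{H^2}^2\le C\delta^{-6}.
$$

Let $\Pi$ be the projection onto Hermite degrees at most $K=\lceil\delta^{-7}\rceil$. Writing $\Pi W-v=\Pi(W-v)-(I-\Pi)v$ and using (15),

$$
\mathbb E\|J(\Pi W-v)\|^2\le CK\delta^8+C\delta^{-6}/K\le C\delta .
$$

Thus $\mathcal E_{\mathcal X}(\Pi W)\le C\delta$.

The projection $\Pi$ maps a function of $2n$ Gaussian linear forms to a polynomial of degree at most $K$ in the same forms. Lemma 1 and dominated convergence now give a network with loss at most $C\delta$ and with $e^{CnL}(K+1)^{2n+1}\le e^{C'nL}$ neurons. ∎

### A.5 Proof of Corollary 1

By the maximum principle, the subsolution $\mathcal L^{-1}g$ lies below every solution. Monotone iteration from it converges to a minimal solution $u_0$.

Let $u_1$ be another solution. Then $u_1-u_0$ is nonnegative, nonzero, and in the kernel of $J((u_0+u_1)/2)$. It is not orthogonal to the positive first eigenfunction, so $\lambda((u_0+u_1)/2)=0$.

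Since $\lambda$ decreases as $u$ increases, $\lambda(u_0)\ge0\ge\lambda(u_1)$. Every connected set containing $u_0$ and $u_1$ therefore meets $\Sigma$. Theorems 1 and 2 give the rate. ∎

### A.6 Proof of Theorem 3

Let $\|u\|_\infty\le M$ on $U$, and let $0<\delta<1/2$. We construct a network of width at most $\delta^{-C}$ and loss at most $C\delta$.

**Step 1: reduction to a matrix of fixed size.** Let $P_p$ be the projection onto $e_1,\dots,e_p$, and put $E=\mathcal L^{-1}(I-P_p)$. Its kernel satisfies

$$
\sup_x\int|E(x,y)|\,dy\le\epsilon_p:=2\Big(\sum_{j>p}\kappa_j^{-2}\Big)^{1/2}.
$$

Fix $p$ with $4eM\epsilon_p\le1$, where $e$ is Euler's number. Neumann series define

$$
X_0=(I-2Eu)^{-1}Er(u),\qquad X_j=(I-2Eu)^{-1}e_j\quad(1\le j\le p),
$$

and these functions are bounded in $\mathcal Y$ uniformly on $U$. They satisfy

$$
JX_0-r=-P_p(r+2uX_0),\qquad JX_j=\kappa_je_j-2P_p(uX_j).
$$

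Let $f\in\mathbb R^p$ be the coordinate vector of $JX_0-r$. Let $S$ be the $p\times p$ matrix whose columns are the coordinate vectors of the $JX_j$. Since $P_pX_j=e_j$, we have $|Sy|\ge d(u)|y|$ for all $y\in\mathbb R^p$. Put

$$
y(S,f)=-(S^TS+\delta^2)^{-1}S^Tf,\qquad X=X_0+\sum_jy_jX_j .
$$

The residual of $X$ has coordinates $\delta^2(SS^T+\delta^2)^{-1}f$. Lemma 2 gives $\mathcal E_U(X)\le C\delta$.

Next, $|y|\le C/\delta$, and by (3) the functions $u^2$ and $uX_j$ have $H^1$ norm at most $C\|u\|_{H^1}$. Hence, for $N\ge p$,

$$
\|(I-P_N)(X-Eg)\|_{H^2}\le C\delta^{-1}N^{-1/2}\|u\|_{H^1}.
$$

Take $N=p+\lceil\delta^{-3}\rceil$ and write $x_{jk}=\langle X_j,e_k\rangle$. It suffices to approximate

$$
(I-P_N)Eg+\sum_{k\le N}\Big(x_{0k}+\sum_jy_j(S,f)\,x_{jk}\Big)e_k.\tag{16}
$$

The first term is constant and needs one neuron.

**Step 2: the first hidden layer.** By the Neumann series, each of the $O(N)$ scalars $S_{ij},f_i,x_{jk}$ has the form

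$$
\sum_{l\ge0}\int u(z_1)\cdots u(z_l)\,d\nu_l(z_1,\dots,z_l),\qquad\|\nu_l\|_{TV}\le C(2\epsilon_p)^l .
$$

Polarization with independent random signs $\varepsilon_i$ gives

$$
u(z_1)\cdots u(z_l)=\frac1{l!}\,\mathbb E\Big[\varepsilon_1\cdots\varepsilon_l\Big(\sum_i\varepsilon_iu(z_i)\Big)^l\Big].
$$

Since $(lM)^l/l!\le(eM)^l$, the $l$-th term is an average of multiples of powers of linear forms, each bounded by $C2^{-l}$ on $U$.

Truncate at degree $K$ and sample $K$ of these powers independently, as in the Maurey–Barron argument [19]. Some sample has error at most $CK^{-1/2}$ in $L^2(U,\mu)$, and every sample is bounded by $C$ on $U$. By Lemma 1, a first hidden layer with $CNK^2$ neurons produces all the scalars with the same bounds.

**Step 3: the second hidden layer.** The exact and approximate values lie in a fixed cube. On that cube, each coefficient in (16) is a function of $p^2+2p+1$ scalars, with Lipschitz constant at most $C\delta^{-4}$. Jackson's theorem gives a polynomial of degree $K$ with uniform error at most $C\delta^{-4}/K$. Lemma 1 realizes it, to the same accuracy, with $(K+1)^{p^2+2p+2}$ neurons.

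Since $\sum_{k\le N}\kappa_k^2\le CN^3$, the total mean square error in $\mathcal Y$ is at most $CN^3\delta^{-8}/K$. This is at most $C\delta$ for $K=\lceil\delta^{-18}\rceil$. The operators $J(u):\mathcal Y\to L^2$ are uniformly bounded on $U$, so the loss is at most $C\delta$. Both layers have width at most $\delta^{-C}$, because $p$ is fixed. Choosing $\delta=m^{-c}$ for large $m$, and the zero network otherwise, completes the proof. ∎
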